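# The Price of Escaping Softmax

Claude

*Autonomous unpublished manuscript*

## Abstract

The escort transform removes the gravity wells and the damping of the softmax, but it spends one parameter on each output. We ask whether a smaller model can do the same when the outputs are structured and rewards are linear in their features. The answer is governed by the vertex degrees of the polytope spanned by the outputs, whose maximum we call $D$. We prove three results for smooth models with $d$ parameters, without any complexity assumption.

1. For polytopes of dimension at least two, $D$ is *exactly* the least dimension of a compact parameter manifold on which every second-order stationary point of every linear reward is optimal. This number is exponential for cuts, for permutations, and for sequences over three or more tokens with bigram rewards.
2. In smaller models, removing damping creates traps. Suppose a model attains a deterministic output $v$, and its cross entropy satisfies a Łojasiewicz inequality of degree $1/k$ there. Then some linear reward has a suboptimal local maximum unless $\binom{d+k}{k}\ge\deg(v)$. For $k=2$, the case of linear convergence, the threshold is $d\ge\deg(v)$.
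3. For sequences of length $H$ over three or more tokens, every initialization within $\delta$ of a deterministic output has a bigram reward on which gradient ascent stalls for $\Omega(\delta^{-1+O(\log d/H)})$ steps, provided its learning rates respect the model's smoothness.

## 1 Introduction

A learned distribution is reached through a map from parameters to probabilities, and this map shapes what gradient methods can do. Mei et al. [13] identified two defects of the softmax. Policy gradient is slow to leave a nearly deterministic suboptimal policy (*gravity wells*), and cross entropy minimization is slow to reach a deterministic target (*damping*). They proposed the escort transform $\pi_\theta(a)\propto|\theta(a)|^p$, which for $p=2$ addresses both. They also suggested the Non-uniform Łojasiewicz (NŁ) inequality as a basis for a systematic study of transforms.

Their guarantees are tabular. A model of sentences, rankings or graph partitions cannot have a parameter for each output. Its rewards, on the other hand, often have few degrees of freedom and can sometimes be maximized by dynamic programming. One might therefore hope that a suitable architecture keeps the benefits of the escort at polynomial size. We determine when this is possible.

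We first consider *gravity wells*. The feature vectors of the outputs span a polytope, and we show that the number of parameters needed to remove all wells equals the largest number of edges at a vertex. The lower bound applies to every twice differentiable architecture. The matching construction joins one small escort model per vertex along the edges. Spanning trees need only polynomially many parameters, whereas shortest paths and assignments need exponentially many.

We then consider *damping*. Below the same threshold, a model that converges linearly to a deterministic output has a true spurious local maximum there, for some reward. More generally, a small model without spurious local maxima must have a Łojasiewicz degree close to zero, the value for the softmax. The traps can be very poor. For MAX-CUT, models of subexponential size with linear local convergence have local maxima worth only about half of the optimum.

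Finally we bound *escape times*. This bound also covers models, such as softmax networks, that approach deterministic outputs only in the limit. Mei et al. proved that the softmax escape time can be inversely proportional to the initial probability of the better action. For sequence models of polynomial size, we show that nearly the same exponent holds for every smooth architecture.

## 2 Illustrating the Problem with a Model that Can Abstain

Let $\mathcal X\subset\mathbb R^n$ be the vertex set of a polytope $P$. Any set of outputs with distinct $0/1$ feature vectors has this form. Write $\deg(v)$ for the number of edges of $P$ at $v$, let $D(P):=\max_v\deg(v)$, and let $[v]$ be the point mass at $v$.

A *transform with $d$ parameters* is a $C^\infty$ map $\theta\mapsto\pi_\theta\in\Delta(\mathcal X)$ on a $d$-dimensional manifold $\Theta$ without boundary, for example $\mathbb R^d$ or a sphere. The map represents the whole architecture, and its evaluation cost is unrestricted. A reward is *linear* if $r(x)=c^\top x$. The objective is

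$$J(\theta):=\sum_x\pi_\theta(x)\,r(x).$$

**Definition 1** (Wells and traps). *A point with $J(\theta)<\max_x r(x)$ is a* well *if $\nabla J(\theta)=0$ and $\nabla^2J(\theta)\preceq0$. It is a* trap *if it is a local maximizer of $J$.*

Every trap is a well. Having no wells is the strict saddle property [5]: each suboptimal stationary point has a direction of exponential escape. For bandits, the escort with $p=2$ on the unit sphere has this property [10]. With even $p>2$, every suboptimal deterministic policy is a well. The softmax moves these wells to infinity, a case treated in Section 5.

**Illustration** A model either abstains or answers with a string in $[A]^n$. An answer earns the fraction of positions in which it matches a hidden string. Abstaining earns $b\in(1/A,1)$. Three designs suggest themselves.

- A softmax gate with a softmax at each position is small and has no stationary point. Its gradient vanishes as the model approaches abstention.
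- An escort gate with an escort at each position is also small. If it answers with probability $\sin^2\theta_0$ and its answers score $\bar r$ on average, then $J=b-(b-\bar r)\sin^2\theta_0$. At $\theta_0=0$ with uniform answers we have $\bar r=1/A$, so abstention is a trap.
- One escort over all outputs has no wells, but it has $A^n$ parameters.

The polytope here is a pyramid whose apex has degree $A^n$. Our results show that every smooth design has one of these three drawbacks.

**Existing results on transforms** Li et al. [11] proved an exponential lower bound for tabular softmax policy gradient. Liu et al. [12] analyzed the tabular $p=2$ escort, and Labbi et al. [9] studied other tabular transforms with matched regularizers. Levin et al. [10] characterized when a *given* smooth parameterization maps second-order stationary points to stationary points of the original problem. We instead optimize over all parameterizations. Caramanis et al. [3] constructed small samplers for combinatorial problems with no poor stationary points. They regularize the objective and aim at approximate solutions, so their result is consistent with ours.

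## 3 How Many Parameters Remove the Wells

**Theorem 1** (Exact parameter count). *Let $\dim P\ge2$.*

*(a) Let $f:\Theta\to P$ be any $C^2$ map with $f(\theta^*)=v\in\mathcal X$. If $d<\deg(v)$, then $\theta^*$ is a well of $J=c^\top f$ for some $c$.*

*(b) There is a transform on a compact manifold of dimension $D(P)$ that has no well for any linear reward.*

*Consequently, $D(P)$ is the least dimension of a compact manifold carrying a transform without wells.*

Part (a) applies to the mean $f(\theta)=\sum_x\pi_\theta(x)\,x$ of any transform. It also applies to relaxations that output only a point of $P$. Part (b) counts parameters only: we do not bound its smoothness constants or evaluation cost.

| Outputs | Rewards | $D(P)$ |
|---|---|---|
| $K$ arms | arbitrary | $K-1$ |
| Spanning trees on $n$ nodes | edge weights | $O(n^3)$ |
| Sequences in $[A]^H$, $H\ge2$ | position-dependent bigram weights | $\sum_{\ell=1}^H(H-\ell+1)(A-1)^\ell$ |
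| Permutations of $n$ items | assignment weights | $\sum_{\ell=2}^n\binom n\ell(\ell-1)!$ |
| Cuts on $n$ nodes | edge weights | $2^{n-1}-1$ |

The entries follow from standard descriptions of adjacency [2, 16]. Two sequences are adjacent exactly when the positions at which they differ form an interval.

**Remark 1.** *For bandits, the escort on its unit sphere has the least possible dimension. For sequences, $H(H+1)/2$ parameters suffice when $A=2$, while at least $2^H$ are needed when $A\ge3$. The sequence problem is a deterministic MDP with one initial state and $O(AH)$ states in total.*

**Relationship to local search and linear programming** Classically, the edges of $P$ form the smallest neighborhood system for which local search solves every linear objective [14]. Theorem 1 says that continuous second-order search needs one parameter per neighbor, and no more. The count differs from extension complexity [4], since paths and assignments have small linear programs.

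## 4 Removing Damping Creates Traps

Damping concerns how flat a model is near a deterministic output. Let $F_v:=\{\theta:\pi_\theta=[v]\}$.

**Definition 2** (Order). *A transform has* order $k$ *at $v$, for an integer $k\ge2$, if there are a coordinate neighborhood $U$ meeting $F_v$ and a constant $\kappa>0$ such that*

$$1-\pi_\theta(v)\ge\kappa\cdot\operatorname{dist}(\theta,F_v\cap U)^k\qquad\text{for all }\theta\in U.$$

The escort with even exponent $p$ has order $p$. Finite order follows whenever an NŁ inequality of positive degree has a non-vanishing coefficient.

**Lemma 1.** *Let $\ell(\theta)=-\log\pi_\theta(v)$. Suppose that $\|\nabla\ell\|_2\ge C\ell^{1-1/k}$ near some point of $F_v$, with $C>0$. Then the transform has order $k$ at $v$. The same holds for $\ell=r(v)-J$, where $r$ is any reward with unique maximizer $v$.*

The degree $1/2$ gives linear convergence, and a degree $1/k<1/2$ gives the rate $t^{-k/(k-2)}$. The softmax rate $1/t$ is the limit $k\to\infty$.

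Our lower bounds use random rewards under which no fixed output is likely to compete with $v$.

**Definition 3** (Hidden rewards). *A random reward $r$ is* $\beta$-hidden *at $v$ if there are deterministic margins $\omega(x)>0$ such that*

$$\mathbb E\big[(r(x)-r(v)+\omega(x))_+\big]\le\beta\cdot\omega(x)\qquad\text{for all }x\ne v.$$

**Proposition 1.** *There are $\beta$-hidden linear rewards in each of the following cases.*

*(a) Any polytope and any vertex $v$, with any $\beta>1/\deg(v)$. The output $v$ is always suboptimal.*

*(b) Any $v\in[A]^H$ with $A\ge3$ and $H\ge2$, with $\beta=2(A-1)^{-H}$. The rewards are bigram rewards with values in $[0,1]$, and $\max r-r(v)=1/(2H-2)$.*

*(c) Abstention with $b=1/A+2\epsilon<1$ and $\epsilon>0$, with $\beta=e^{-2n\epsilon^2}/\epsilon$. The optimal reward is $1$.*

*(d) Any balanced cut $v$ on $n$ nodes, where $4\mid n$ and $16/n\le\epsilon<1/2$, with $\beta=e^{-\epsilon n/8}$. The edge weights are nonnegative, $r\in[0,1]$, and $r(v)\le(1/2+\epsilon)\max r$.*

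**Theorem 2** (Damping or traps). *Suppose a transform with $d$ parameters has order $k$ at $v$, and $r$ is $\beta$-hidden at $v$. Then there is a deterministic point $\theta^*\in F_v$ that is a local maximizer of $J$ with probability at least*

$$1-d\beta\quad\text{if }k=2,\qquad\qquad1-\tbinom{d+k}{k}\beta\quad\text{for every }k\ge2.$$

For $k=2$ the proof gives quadratic growth around these maximizers. Gradient ascent with a small learning rate then converges *linearly to the wrong output* from an open set of initializations [15].

**Corollary 1.** *Suppose a transform has order $k$ at $v$ and has no trap for any linear reward. Then*

$$\tbinom{d+k}{k}\ge\deg(v),\qquad\text{and hence}\qquad k\ge\frac{\log\deg(v)}{\log(d+1)}.$$

*If $k=2$, then $d\ge\deg(v)$. For $\dim P\ge2$, the least number of parameters of a transform without traps that has order $2$ at every output is exactly $D(P)$.*

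Consider sequences with $A\ge3$. A model without traps can satisfy a Łojasiewicz inequality of degree $1/k$ at a deterministic output only if $1/k\le\log_2(d+1)/H$. For polynomial $d$, the rate that such an inequality certifies is at best $t^{-1-o(1)}$.

The log-linear softmax $\pi_\theta(x)\propto e^{\theta^\top x}$ lies at the end of this trade-off. It has no finite order. It also has no traps, because $c^\top\nabla J=\operatorname{Var}_{\pi_\theta}(r)>0$ for nonconstant $r$. In small models, softmax-like damping is thus a necessary cost of avoiding traps.

**Remark 2.** *By Proposition 1(d), a cut sampler with $d<e^{\epsilon n/8}$ and order $2$ at a balanced cut has, on some graph, a trap worth at most $1/2+\epsilon$ times the optimum. A uniformly random cut already achieves half of the optimum in expectation.*

**Relationship to tight immersions** Kuiper [8] used second derivatives at a nondegenerate maximum to show that a tightly immersed compact $d$-manifold spans at most $d(d+3)/2$ dimensions. Tightness implies that linear functions have no spurious local maxima. Banchoff [1] showed that polyhedral surfaces obey no such bound. Theorem 2 shares Kuiper's idea of counting derivatives. Its bounds involve vertex degrees, so they can be exponential in the dimension of $P$, and they allow degenerate and non-isolated maxima.

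## 5 Escape Time for Arbitrary Architectures

The next result needs no assumption on order, and $F_v$ may be empty.

**Theorem 3** (Escape time lower bound). *Let $\Theta\subseteq\mathbb R^d$ be open, $k\ge2$, $\delta\in(0,1)$ and $\pi_{\theta_1}(v)\ge1-\delta$. Let $L$ be such that $\Theta$ contains the closed ball of radius $1/L$ around $\theta_1$, and on this ball*

$$\|\partial_u^j\pi_\theta\|_1\le j!\,L^j\qquad\text{for all unit vectors }u\text{ and }j\in\{2,k+1\}.$$

*Let $r$ take values in $[0,1]$ and be $\beta$-hidden at $v$. With probability at least $1-\binom{d+k}{k}\beta$, the iterates $\theta_{t+1}=\theta_t+\eta_t\nabla J(\theta_t)$ with any learning rates $\eta_t\in(0,1/(2L^2)]$ satisfy*

$$J(\theta_t)\le r(v)+\delta\qquad\text{for all }t\le\tfrac12\,\delta^{-1+2/(k+1)}.$$

Every transform satisfies the hypothesis for some $L$. For an analytic model, Cauchy's estimates give one $L$ that works for all $k$.

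**Comparison with the tabular escort** Take the sequence rewards of Proposition 1(b) and $k=\lfloor H/(2\log_2(d+1))\rfloor$, assumed to be at least $2$. With probability at least $1-2^{1-H/2}$, the model stalls for

$$\tfrac12\,\delta^{-1+4\log_2(d+1)/H}$$

steps. At $\delta=2^{-H}$ this equals $2^{H-1}/(d+1)^4$.

Now start the tabular $p=2$ escort at $(1-\delta)[v]+\delta\cdot\mathrm{Uniform}$, with $\eta_t=\|\theta_t\|_2^2/4$. Each step multiplies $\theta(x)$ by $1+(r(x)-J)/2$. The optimal coordinate therefore gains a factor of at least $1+g/3$ on every other coordinate, where $g=1/(2H-2)$. At $\delta=2^{-H}$ it is $g/2$-optimal after $O(H^2\log A)$ steps. A smooth model pays for this speed with exponentially many parameters.

## 6 Conclusion and Future Work

The vertex degrees of the output polytope determine the cost of removing the two defects of the softmax. With $D(P)$ parameters, both can be removed. With fewer, a model that reaches every deterministic output has wells, and if it also converges linearly to each of them, it has traps.

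The results concern smooth models and unregularized objectives, at or near deterministic outputs. They do not show that training from a diffuse initialization reaches these points. They also do not cover projections or nonsmooth activations, and the escape time bound does not cover preconditioned updates. We have no matching construction for orders $k>2$. It remains open whether $D(P)^{O(1/k)}$ parameters, up to factors polynomial in $n$ and $k$, suffice in that case.

## References

[1] T. Banchoff. Tightly embedded 2-dimensional polyhedral manifolds. *American Journal of Mathematics*, 1965.

[2] F. Barahona and A. R. Mahjoub. On the cut polytope. *Mathematical Programming*, 1986.

[3] C. Caramanis, D. Fotakis, A. Kalavasis, V. Kontonis and C. Tzamos. Optimizing solution-samplers for combinatorial problems: The landscape of policy-gradient methods. *NeurIPS*, 2023.

[4] S. Fiorini, S. Massar, S. Pokutta, H. R. Tiwary and R. de Wolf. Exponential lower bounds for polytopes in combinatorial optimization. arXiv:1111.0837.

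[5] R. Ge, F. Huang, C. Jin and Y. Yuan. Escaping from saddle points: Online stochastic gradient for tensor decomposition. *COLT*, 2015.

[6] J. W. Helton and V. Vinnikov. Linear matrix inequality representation of sets. *Communications on Pure and Applied Mathematics*, 2007.

[7] W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 1963.

[8] N. H. Kuiper. Minimal total absolute curvature for immersions. *Inventiones Mathematicae*, 1970.

[9] S. Labbi, D. Tiapkin, P. Mangold and E. Moulines. Beyond softmax and entropy: Convergence rates of policy gradients with $f$-SoftArgmax parameterization and coupled regularization. arXiv:2601.12604.

[10] E. Levin, J. Kileel and N. Boumal. The effect of smooth parametrizations on nonconvex optimization landscapes. arXiv:2207.03512.

[11] G. Li, Y. Wei, Y. Chi and Y. Chen. Softmax policy gradient methods can take exponential time to converge. arXiv:2102.11270.

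[12] J. Liu, J. Chen and K. Wei. On the linear convergence of policy gradient under Hadamard parameterization. arXiv:2305.19575.

[13] J. Mei, C. Xiao, B. Dai, L. Li, C. Szepesvári and D. Schuurmans. Escaping the gravitational pull of softmax. *NeurIPS*, 2020.

[14] C. H. Papadimitriou and K. Steiglitz. *Combinatorial Optimization: Algorithms and Complexity*. Prentice-Hall, 1982.

[15] Q. Rebjock and N. Boumal. Fast convergence to non-isolated minima: Four equivalent conditions for $C^2$ functions. *Mathematical Programming*, 2024.

[16] A. Schrijver. *Combinatorial Optimization: Polyhedra and Efficiency*. Springer, 2003.

[17] P. Wojtaszczyk. *Banach Spaces for Analysts*. Cambridge University Press, 1991.

# Appendix

## A Proofs for Section 3 (Exact Parameter Count)

### A.1 Lower bound

*Proof of Theorem 1(a).* Let $N$ be the cone of vectors $c$ for which $v$ is optimal. It has nonempty interior and $\deg(v)$ facets. These lie in the distinct hyperplanes $c^\top(w-v)=0$, one for each neighbor $w$ of $v$.

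Work in a chart, and set $M(c):=\nabla^2(c^\top f)(\theta^*)$, which is linear in $c$. For $c\in N$, the point $\theta^*$ maximizes $c^\top f$, so the gradient vanishes and $M(c)\preceq0$. Since $N$ has interior, $\theta^*$ is stationary for every $c$. If it is never a well, then

$$N=\{c:M(c)\preceq0\}.$$

It remains to apply the standard degree bound for linear matrix inequalities [6], whose proof we include.

Fix $c_0$ in the interior of $N$. For every $c$ and small $s>0$, we have $M(c_0\pm sc)\preceq0$. Thus, for $u\in\ker M(c_0)$, both quadratic forms vanish at $u$, and so $M(c)u=0$. Restrict all the matrices to $(\ker M(c_0))^\perp$. This space is nonzero, because $N\ne\mathbb R^n$.

The restricted determinant is a nonzero polynomial in $c$ of degree at most $d$. It vanishes on the boundary of $N$, since a negative definite matrix remains so under perturbation. It is therefore divisible by $\deg(v)$ pairwise non-proportional linear forms, and $d\ge\deg(v)$. ∎

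For the final claim of Theorem 1, take a transform without wells on a compact manifold, and a reward with unique maximizer $v$. A global maximizer of $J$ exists and is not a well, so it belongs to $F_v$. Part (a) then gives $d\ge\deg(v)$ for every $v$.

### A.2 The construction

Let $d=D(P)\ge2$ and $y_0=1/(d+2)$. Fix a smooth function $\psi$ on $[0,1]$ with $\psi(y)=y$ on $[0,y_0]$ and $\psi''>0$ on $(y_0,1]$. Throughout, $\varepsilon>0$ is sufficiently small in terms of $P$ and $\psi$.

**Vertex pieces** For each vertex $v$, put $v_0=v$. Let the list $v_1,\dots,v_d$ contain each neighbor of $v$ once, with any remaining entries equal to $v$. On

$$\Theta_v:=\{\xi\in\mathbb S^d:\ \xi_i^2<1-y_0/2\text{ whenever }v_i\ne v\},$$

define the distribution

$$\pi_\xi:=[v]+\varepsilon\sum_{i=0}^d\psi(\xi_i^2)\,([v_i]-[v]).\tag{1}$$

Thus $\Theta_v$ is a sphere with two caps removed for each neighbor.

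Around a cap for the neighbor $w=v_i$, consider the collar where $\varrho:=1-\xi_i^2\in(y_0/2,y_0)$. Different collars are disjoint, since $y_0\le1/4$. On a collar, use the coordinates

$$t:=\varepsilon\psi(1-\varrho)\in(t_0,t_1),\qquad\zeta:=(\xi_j)_{j\ne i}/\sqrt\varrho\in\mathbb S^{d-1},$$

where $t_0=\varepsilon\psi(1-y_0)$ and $t_1=\varepsilon\psi(1-y_0/2)$. For $j\ne i$ we have $\xi_j^2<y_0$, so Eq. (1) becomes

$$\pi=(1-t)[v]+t[w]+a(t)\sum_{j\ne i}\zeta_j^2\,([v_j]-[v]),\qquad a(t):=\varepsilon\big(1-\psi^{-1}(t/\varepsilon)\big).\tag{2}$$

On $[t_0,t_1]$ we have $a>0$, $a'<0$ and $a''>0$.

**Profiles** For $b\in\{1/2,2/3\}$, extend $a$ to a smooth function $a_b$ on $(t_0,1)$ with

$$a_b''>0\ \text{ on }(t_0,b),\qquad a_b=0\ \text{ on }[b,1).$$

To do so, note that $\bar t:=t_1+a(t_1)/|a'(t_1)|$ is $O(\varepsilon)$ and hence lies in $(t_1,b)$. Continue $a''$ smoothly to a function that is positive on $[t_1,b)$ and zero from $b$ on. Choose it with integral $|a'(t_1)|$ and barycenter $\bar t$ over $[t_1,b]$. This is possible by starting from a continuation of very small integral and adding a suitable bump. Integrating twice gives $a_b'(b)=a_b(b)=0$.

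The function $a_b$ is positive and decreasing before $b$, and it is at most $\varepsilon y_0$. All its derivatives vanish wherever it vanishes. Taking $t_1\le1/12$, convexity gives

$$|a_b'(t)|\le\frac{\varepsilon y_0}{t-t_1}\le\varepsilon\qquad\text{for }t\ge1/3.\tag{3}$$

**Edge pieces** Fix an edge $vw$. Delete $w$ from the list $v_0,\dots,v_d$, and delete $v$ from the list $w_0,\dots,w_d$. We pair the $d$ remaining entries of the two lists and renumber the pairs as $(v_j,w_j)$, $j=0,\dots,d-1$, as follows.

- Pair $0$ is $(v,w)$.
- Each two-dimensional face containing $vw$ has one further neighbor of $v$ and one further neighbor of $w$. These form a *principal* pair. Different faces use different entries.
- The other entries are paired arbitrarily.

In a principal pair, both vertices lie on the same side of the edge within their face. Hence

$$w_j-w=\kappa_j(v_j-v)+\mu_j(w-v),\qquad\kappa_j>0.\tag{4}$$

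We require $\varepsilon|\mu_j|<\min(1,\kappa_j)$ for all principal pairs of all edges.

Set $\alpha_j=a_{2/3}$ for principal pairs and $\alpha_j=a_{1/2}$ otherwise. On the cylinder $(t_0,1-t_0)\times\mathbb S^{d-1}$, define

$$\pi_{t,\zeta}:=(1-t)[v]+t[w]+\sum_j\zeta_j^2\Big\{\alpha_j(t)\,([v_j]-[v])+\alpha_j(1-t)\,([w_j]-[w])\Big\}.\tag{5}$$

This is a distribution, because $\alpha_j(t)\le1-t$. It agrees with Eq. (2) for $t\in(t_0,t_1)$, and with the corresponding formula for $w$ at the other end.

Use two such cylinders for each edge, one for each cap, and glue their ends to the collars. The result is a compact $d$-manifold $\Theta$ without boundary, carrying a smooth transform.

### A.3 The construction has no wells

Call a point *second-order stationary* if $\nabla J=0$ and $\nabla^2J\preceq0$. We use the following property of the $p=2$ escort (see [10]).

**Lemma 2.** *Let $g$ be smooth, and let $\xi$ be second-order stationary for $g(\xi_0^2,\xi_1^2,\dots)$ on the unit sphere. Put $y_i=\xi_i^2$. Then $\partial_ig(y)=\max_j\partial_jg(y)$ whenever $y_i>0$. Moreover, the Hessian of $g$ is negative semidefinite along the face of the simplex given by the support of $y$.*

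*Proof.* Within that face, $y$ is a smooth coordinate system. This gives the second claim and the equality of the partial derivatives on the support. If $y_j=0<y_i$, move mass $s^2$ from $i$ to $j$ along the smooth curve with $\xi_j=s$. The second derivative at $s=0$ is $2(\partial_jg-\partial_ig)$, which must be nonpositive. ∎

*Proof of Theorem 1(b).* Fix a linear reward and a second-order stationary point. We show that the point is optimal.

**First part: vertex pieces.** Put $G_i=r(v_i)-r(v)$ and $y_i=\xi_i^2$, so that $J=r(v)+\varepsilon\sum_i\psi(y_i)G_i$. Let

$$\lambda:=\max_i\psi'(y_i)G_i.$$

Since $G_0=0$, we have $\lambda\ge0$. By Lemma 2, every index in the support of $y$ attains this maximum.

If $\lambda=0$, no neighbor improves on $v$, so $v$ is optimal. Also $G_i=0$ on the support, so $J=r(v)$.

Suppose $\lambda>0$. Every index in the support then has $G_i>0$, so $v_i\ne v$ and $y_i<1$. The support therefore contains at least two indices. Its largest coordinate satisfies $y_i\ge1/(d+1)>y_0$. Moving mass between this index and another index $j$ in the support has second derivative

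$$\varepsilon\big(\psi''(y_i)G_i+\psi''(y_j)G_j\big)>0,$$

which contradicts Lemma 2.

**Second part: edge pieces.** Put $E=r(w)-r(v)$, $A_j=r(v_j)-r(v)$, $B_j=r(w_j)-r(w)$ and $y_j=\zeta_j^2$. By Eq. (5), $J=\sum_jy_jh_j(t)$, where

$$h_j(t)=r(v)+tE+e_j(t),\qquad e_j(t)=\alpha_j(t)A_j+\alpha_j(1-t)B_j.$$

Let $\lambda:=\max_je_j(t)$, which is nonnegative because $e_0=0$. By Lemma 2, $e_j(t)=\lambda$ on the support of $y$.

The objective is linear in $y$. A negative semidefinite matrix with a zero diagonal block has zero off-diagonal blocks as well. Applied to the Hessian in $(t,y)$, with $y$ restricted to its face, this shows that the numbers $h_j'(t)$ are equal on the support. The conditions in $t$ then give

$$h_j'(t)=0\ \text{ on the support},\qquad\sum_jy_jh_j''(t)\le0.\tag{6}$$

We claim that for each $j$ in the support,

$$\lambda>0\ \Longrightarrow\ h_j''(t)>0,\qquad\qquad\lambda=0\ \Longrightarrow\ E=0.\tag{7}$$

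*Case 1: one of $\alpha_j(t)$ and $\alpha_j(1-t)$ vanishes.* By symmetry, assume that the second does, so $\lambda=\alpha_j(t)A_j$. If $\lambda>0$, both factors are positive, and $h_j''=\alpha_j''(t)A_j>0$. If $\lambda=0$, then $\alpha_j'(t)A_j=0$, and Eq. (6) gives $E=0$.

*Case 2: neither vanishes.* The pair is then principal, and $1/3<t<2/3$. By Eqs. (3) and (6), $|E|\le\varepsilon(|A_j|+|B_j|)$. By Eq. (4),

$$|B_j-\kappa_jA_j|=|\mu_jE|\le\varepsilon|\mu_j|\,(|A_j|+|B_j|).$$

If $A_jB_j\le0$, the left side is at least $\min(1,\kappa_j)(|A_j|+|B_j|)$. Our choice of $\varepsilon$ then forces $A_j=B_j=0$, so $E=0$ and $\lambda=0$. Otherwise $A_j$ and $B_j$ have the same sign, which is positive because $\lambda\ge0$. Then $\lambda>0$ and $h_j''(t)>0$. This proves Eq. (7).

Eqs. (6) and (7) give $\lambda=0$ and $E=0$, and hence $J=r(v)=r(w)$. For every principal pair $i$, Eq. (4) now gives

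$$0\ge e_i(t)=\big(a_{2/3}(t)+\kappa_i\,a_{2/3}(1-t)\big)A_i.$$

The coefficient is positive for every $t$, so $A_i\le0$.

Thus $r$ is constant on the edge and does not increase into any two-dimensional face containing it. Modulo the direction of the edge, these faces give the extreme rays of the tangent cone of $P$ along the edge. The edge is therefore optimal, and so is $J$. ∎

## B Proofs for Section 4 (Damping and Traps)

### B.1 Order and hidden rewards

*Proof of Lemma 1.* This is Łojasiewicz's length argument. In both cases, $\ell$ is locally bounded above and below by positive multiples of $1-\pi_\theta(v)$. Along the flow $\dot\theta=-\nabla\ell$, while $\ell>0$,

$$-\frac{d}{dt}\ell^{1/k}=\frac1k\,\ell^{1/k-1}\|\nabla\ell\|_2^2\ge\frac Ck\|\dot\theta\|_2.$$

A trajectory from $\theta$ therefore has length at most $(k/C)\,\ell(\theta)^{1/k}$ while it remains in the neighborhood. If it starts close enough to the given point of $F_v$, it never leaves, and it converges to a stationary point. The assumed inequality forces $\ell=0$ there. Hence $\operatorname{dist}(\theta,F_v)\le(k/C)\,\ell(\theta)^{1/k}$. ∎

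*Proof of Proposition 1.*

(a) Choose a neighbor $w$ of $v$ uniformly. Take a large multiple of a linear function exposing the edge $vw$, and add a small tilt along the edge. For any $s>0$, this gives $r(w)-r(v)=s$ and $r(x)-r(v)\le-1$ for all $x\notin\{v,w\}$. With $\omega\equiv1$, we obtain $\beta=(1+s)/\deg(v)$.

(b) Choose $z$ uniformly among the $(A-1)^H$ sequences that differ from $v$ in every position, and let $g=1/(2H-2)$. At each of the $H-1$ positions, score the bigram of $z$ as $1$, the bigram of $v$ as $1-g$, and every other bigram as $0$. Let $r$ be the average score, so $r(z)=1$ and $r(v)=1-g$. Every other sequence contains a bigram of score $0$, and so has $r\le1-2g$. Take $\omega\equiv g$.

(c) Choose the hidden string uniformly, and take $\omega\equiv\epsilon$. For each answer $x$, Hoeffding's inequality gives

$$\mathbb E\big(r(x)-1/A-\epsilon\big)_+\le\Pr\big(r(x)>1/A+\epsilon\big)\le e^{-2n\epsilon^2}.$$

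(d) Represent cuts by sign vectors, up to a global sign. Choose $z\in\{\pm1\}^n$ uniformly among the vectors that are balanced on each side of $v$. Give edge $ij$ the weight $\mathbb 1[z_i\ne z_j]+\epsilon\,\mathbb 1[v_i\ne v_j]$, and let $r$ be $2/n^2$ times the cut weight. Then $r\in[0,1]$. Expanding the products of signs gives

$$4n^2r(x)=(1+\epsilon)\big(n^2-(\mathbf 1^\top x)^2\big)+(z^\top x)^2+\epsilon\,(v^\top x)^2.$$

Thus $r(v)/r(z)=(1+2\epsilon)/(2+\epsilon)\le1/2+\epsilon$.

Any other cut $x$ is obtained from $v$ by flipping a set $T$ of size $t$, where $1\le t\le n/2$. Put $S=\sum_{i\in T}z_iv_i$. Then $z^\top x=-2S$ and $v^\top x=n-2t$, so

$$r(x)-r(v)\le\frac{S^2-\epsilon t(n-t)}{n^2}\le\frac{S^2-\epsilon tn/2}{n^2}.$$

Hoeffding's bound on moment generating functions also holds for sampling without replacement [7]. Applying it on each side of $v$ gives $\Pr(S^2>s)\le2e^{-s/(2t)}$. With $\omega(x)=\epsilon t/(4n)$,

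$$\frac{\mathbb E\big(r(x)-r(v)+\omega(x)\big)_+}{\omega(x)}\le\frac{4}{\epsilon tn}\int_{\epsilon tn/4}^\infty2e^{-s/(2t)}\,ds=\frac{16}{\epsilon n}\,e^{-\epsilon n/8}\le e^{-\epsilon n/8}.\qquad∎$$

### B.2 A coverage lemma

Fix a reward that is $\beta$-hidden at $v$. In what follows, vectors are indexed by $x\ne v$. Define

$$Y(x):=\big(r(x)-r(v)+\omega(x)\big)_+,\qquad y_\theta(x):=\omega(x)\pi_\theta(x),\qquad\Phi(y):=\sum_{x\ne v}\Big(\frac{Y(x)}{\omega(x)}-1\Big)|y(x)|.$$

Since $r(x)-r(v)\le Y(x)-\omega(x)$,

$$J(\theta)-r(v)\le\Phi(y_\theta).\tag{8}$$

**Lemma 3** (Coverage). *Let $\mathcal E$ be a deterministic set of one of the following forms:*

*(i) a subspace of dimension at most $m$;*

*(ii) $\{(u^\top M_xu)_x:u\in\mathbb R^m\}$, with positive semidefinite matrices $M_x$.*

*With probability at least $1-m\beta$, there is $\lambda<1$ such that $\Phi(y)\le-(1-\lambda)\|y\|_1$ for all $y\in\mathcal E$.*

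*Proof.* We first find a deterministic vector $q\ge0$ with $\|q\|_1\le m$ such that

$$|y(x)|\le q(x)\|y\|_1\qquad\text{for all }y\in\mathcal E\text{ and all }x.$$

In case (i), Auerbach's lemma [17] gives a basis $b_1,b_2,\dots$ of $\mathcal E$ with $\|b_i\|_1=1$, in which every coefficient of $y$ has absolute value at most $\|y\|_1$. Take $q(x)=\sum_i|b_i(x)|$.

In case (ii), let $B=\sum_xM_x$ with pseudoinverse $B^+$, and take the leverage scores $q(x)=\operatorname{tr}(B^+M_x)$. The range of $M_x$ lies in the range of $B$, so $M_x\preceq q(x)B$. Also $u^\top Bu=\|y\|_1$ and $\|q\|_1=\operatorname{rank}B\le m$.

Now put $\lambda=\sum_xq(x)Y(x)/\omega(x)$. Then $\Phi(y)\le-(1-\lambda)\|y\|_1$ on $\mathcal E$, and $\mathbb E\lambda\le m\beta$ by Definition 3. Markov's inequality gives $\Pr(\lambda\ge1)\le m\beta$. ∎

### B.3 Proof of Theorem 2

Let $U$ and $\kappa$ be as in Definition 2, and let $F=F_v\cap U$. We choose $\theta^*\in F$ below. For $\theta$ close to $\theta^*$, let $\theta'$ be a nearest point of $F$, and put $u=\theta-\theta'$. Such a point exists because $F$ is closed in $U$, and $\theta'\to\theta^*$ as $\theta\to\theta^*$.

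We show that, with the stated probability, there is $\gamma>0$ such that for all $\theta$ near $\theta^*$,

$$y_\theta=y+o(\|u\|^k)\quad\text{for some }y\text{ with }\Phi(y)\le-\gamma\|y\|_1.\tag{9}$$

Here the error term is taken as $\theta\to\theta^*$.

**First part: $k=2$.** Take any $\theta^*\in F$. For $x\ne v$, the nonnegative function $\theta\mapsto y_\theta(x)$ vanishes on $F$. Its gradient therefore vanishes on $F$, and

$$M_x:=\tfrac12\nabla^2y_{\theta^*}(x)\succeq0.$$

Taylor's theorem at $\theta'$, together with continuity of the Hessian, gives $y_\theta(x)=u^\top M_xu+o(\|u\|^2)$. Lemma 3(ii) with $m=d$ proves Eq. (9).

**Second part: general $k$.** For $\theta'\in F$, let $\mathcal E(\theta')$ be the span of the partial derivatives of $y_\theta$ at $\theta'$ of order at most $k$. Its dimension is at most $\binom{d+k}{k}$. Choose $\theta^*\in F$ to maximize this dimension, and apply Lemma 3(i) to $\mathcal E(\theta^*)$.

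Select derivatives that form a basis of $\mathcal E(\theta^*)$. They remain independent at nearby $\theta'\in F$, and by maximality they span $\mathcal E(\theta')$. They also vary continuously. By compactness of the unit sphere of coefficients, for $\theta'$ sufficiently near $\theta^*$,

$$\Phi(y)\le-\tfrac12(1-\lambda)\|y\|_1\qquad\text{for all }y\in\mathcal E(\theta').$$

The Taylor polynomial of degree $k$ at $\theta'$ takes values in $\mathcal E(\theta')$, and its remainder is $O(\|u\|^{k+1})$ uniformly. This proves Eq. (9).

**Conclusion.** The function $\Phi$ is Lipschitz, so Eqs. (8) and (9) give

$$J(\theta)-r(v)\le-\gamma\|y_\theta\|_1+o(\|u\|^k).$$

By Definition 2, $\|y_\theta\|_1\ge\kappa\min_x\omega(x)\cdot\|u\|^k$. Hence, for some $\gamma'>0$ and all $\theta$ near $\theta^*$,

$$J(\theta)\le r(v)-\gamma'\operatorname{dist}(\theta,F)^k.$$

Since $J(\theta^*)=r(v)$, the point $\theta^*$ is a local maximizer. ∎

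*Proof of Corollary 1.* Let $m=\binom{d+k}{k}$, or $m=d$ when $k=2$. If $m<\deg(v)$, choose $\beta\in(1/\deg(v),1/m)$ in Proposition 1(a). Theorem 2 then gives a trap with positive probability. The logarithmic bound follows from $\binom{d+k}{k}\le(d+1)^k$.

The transform of Appendix A.2 has no traps, because it has no wells. On $\Theta_v$, Eq. (1) and $\psi(y)\ge y$ give

$$1-\pi_\xi(v)\ge\varepsilon\sum_{i:\,v_i\ne v}\xi_i^2.$$

Near $\xi=(1,0,\dots,0)$, this sum is comparable to the squared distance to $F_v$. The transform thus has order $2$ at every output, with $D(P)$ parameters. ∎

## C Proofs for Section 5 (Escape Time)

*Proof of Theorem 3.* **First part: a bound on a ball.** Let $R=\delta^{1/(k+1)}/L$, and let $T_\theta$ be the Taylor polynomial of $\pi_\theta$ of degree $k$ at $\theta_1$. On the ball $\|\theta-\theta_1\|_2\le R$,

$$\|\pi_\theta-T_\theta\|_1\le(LR)^{k+1}=\delta.$$

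The vectors $(\omega(x)T_\theta(x))_{x\ne v}$ lie in a deterministic subspace of dimension at most $\binom{d+k}{k}$. By Lemma 3(i), with the stated probability, $\Phi\le0$ on this subspace. We work on that event.

Because $r$ takes values in $[0,1]$,

$$|Y(x)-\omega(x)|=\big|\max\{r(x)-r(v),-\omega(x)\}\big|\le1.$$

Eq. (8) now gives, throughout the ball,

$$J(\theta)-r(v)\le\Phi(\omega T_\theta)+\sum_{x\ne v}|Y(x)-\omega(x)|\cdot|\pi_\theta(x)-T_\theta(x)|\le\delta.\tag{10}$$

Also $J(\theta_1)\ge r(v)-\delta$. So $J$ can increase by at most $2\delta$ before the iterates leave the ball.

**Second part: the time to leave the ball.** Join consecutive iterates by segments, and stop the path when it first reaches the boundary. If it never does, Eq. (10) completes the proof. Otherwise, suppose that it takes $N$ steps, of sizes $s_t\le\eta_t$, where only the last may be partial. Write $g_t=\nabla J(\theta_t)$.

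On the ball, $\|\nabla^2J\|_2\le2L^2$. Since $s_t\le1/(2L^2)$, step $t$ increases $J$ by at least $s_t\|g_t\|_2^2/2$. Thus $\sum_ts_t\|g_t\|_2^2\le4\delta$. By the Cauchy–Schwarz inequality,

$$R^2\le\Big(\sum_ts_t\Big)\Big(\sum_ts_t\|g_t\|_2^2\Big)\le\frac{N}{2L^2}\cdot4\delta.$$

Therefore $N\ge\frac12\delta^{-1+2/(k+1)}$. The iterates $\theta_1,\dots,\theta_N$ lie in the ball, and Eq. (10) applies to each of them. ∎
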